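# Variable Smoothing for DC Composite Optimization: Exact Attractors and Convergence to Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable smoothing algorithm of Yazawa, Kume and Yamada minimizes $h+(f-g)\circ\mathfrak S$ by gradient steps in which $f$ and $g$ are replaced by their Moreau envelopes. Its known guarantee is difference-of-convex (DC) criticality of certain cluster points, a property that many non-minimizers share. We determine exactly which points attract the algorithm, for semialgebraic or definable $f$ and $g$, generic data and prescribed stepsizes. In effect, the algorithm tests only the subgradient of $g$ that is extreme in the direction of the Lagrange multiplier. This yields a necessary and sufficient condition on the DC decomposition for bounded iterates to converge to a local minimizer from almost every initial point. The condition holds for the capped and trimmed $\ell_1$ norms, for all weighted order statistics, for their singular value versions, and for arbitrary $f$ and $g$ with separate arguments. It fails for $\ell_1-\ell_2$. We apply the result to robust phase retrieval and to cardinality and rank constraints.

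## I. Introduction

This paper asks which points a smoothing method actually finds for the following problem.

**Problem I.1 (Definable DC composite problem).**

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=h(x)+\varphi(\mathfrak S(x)),\qquad \varphi:=f-g,
$$

where

- (a) $h:\mathbb R^d\to\mathbb R$ and $\mathfrak S:\mathbb R^d\to\mathbb R^n$ are of class $C^2$;
- (b) $f,g:\mathbb R^n\to\mathbb R$ are $L$-Lipschitz and $\eta$-weakly convex;
- (c) $f$ and $g$ are definable in an o-minimal structure over the real field (for example, they are semialgebraic).

Yazawa, Kume and Yamada [1], [2] proposed an inner-loop-free algorithm for such problems. It covers losses that are not weakly convex, such as the capped and trimmed $\ell_1$ norms in Table I. They showed that the cluster points of a suitable subsequence are DC critical.

For these losses DC criticality can say very little. One motivation in [1] is that $\rho$ times the trimmed $\ell_1$ norm is an exact penalty for a cardinality constraint when $\rho$ is large. That theory concerns local minimizers and directionally stationary points [20]. However, with $\mathfrak S=\mathrm{Id}$, the origin is DC critical as soon as $\rho\ge\|\nabla h(0)\|_\infty$. For large $\rho$, small perturbations of the data do not remove this spurious point.

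To describe what the algorithm does, put $z=\mathfrak S(x)$ and let the multiplier $y$ satisfy $\nabla h(x)+\mathrm D\mathfrak S(x)^Ty=0$. Consider the inclusion

$$
y+w\in\partial f(z).\tag{1}
$$

DC criticality requires (1) for *some* $w\in\partial g(z)$. Local minimality generically requires it for *all* such $w$. We prove that the algorithm requires it for *the $w$ that maximizes $\langle y,w\rangle$*.

More precisely, for generic data, a point attracts a set of initial points of positive measure if and only if it passes this test and locally minimizes $F$ along its active set (Theorem III.7). We then characterize the decompositions for which these attractors are exactly the local minimizers (Theorem III.8). Table I lists consequences. It includes all four losses tabulated in [1].

**Table I.** Do bounded iterates converge to a local minimizer, for generic data and almost every initial point? Here $z_{(i)}$ is the $i$-th largest absolute value of an entry of $z$.

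| $\varphi$ | $f$ | $g$ | Answer |
|---|---|---|---|
| $\ell_1$, MCP, SCAD | $\varphi$ | $0$ | yes |
| capped $\ell_1$ | $\Vert z\Vert_1$ | $\sum_i\max\{z_{(i)}-\beta,0\}$, $\beta>0$ | yes |
| trimmed $\ell_1$ | $\Vert z\Vert_1$ | $\sum_{i\le K}z_{(i)}$ | yes |
| any weighted sum of the $z_{(i)}$, e.g., a median | $\sum_i\alpha_iz_{(i)}$, $\alpha_1\ge\dots\ge\alpha_n\ge0$ | $\sum_i\beta_iz_{(i)}$, $\beta_1\ge\dots\ge\beta_n\ge0$ | yes |
| any of the above, applied to singular values | $f\circ\mathrm{sv}$ | $g\circ\mathrm{sv}$ | yes |
| separate arguments $z=(z',z'')$ | any $\hat f(z')$ | any $\hat g(z'')$ | yes |
| $\ell_1-\ell_2$, $n\ge2$ | $\Vert z\Vert_1$ | $\Vert z\Vert$ | **no** |

**Related works.** Variable smoothing for $g\equiv0$ was studied in [3], [4], and differences of Moreau envelopes with a fixed parameter in [5]. The recent Kurdyka–Łojasiewicz analyses of variable smoothing [6], [7] concern convergence to stationary points. Directional stationarity in DC programs is reached in [8]–[11] by algorithms designed for that purpose, which for instance enumerate or randomize subgradients or add random search steps.

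Gradient descent avoids smooth strict saddles [12]. The closest result to ours is that of Davis and Drusvyatskiy [13], who showed that proximal methods generically converge only to local minimizers of weakly convex functions. For composite problems their method solves a subproblem exactly at each step. Subgradient methods with injected noise have similar guarantees for weakly convex [14] and subdifferentially regular [15] functions; see [16] for the noisy method beyond regularity. Here $F$ need not be regular, and there is neither noise nor a subproblem beyond the two proximity operators. We know of no earlier generic convergence theorem to local minimizers for variable smoothing, even for $g\equiv0$.

Three ideas in the proofs are borrowed. The use of Sard's theorem on subdifferential graphs follows [17]. Rescaling a smoothed discontinuity into a slow–fast system is familiar from [18]. Detecting instability by an indefinite quadratic form goes back to Lyapunov; see [19].

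**Notation.** For a compact convex set $\mathsf A$, we write $P_{\mathsf A}$ for the projection, $\sigma_{\mathsf A}$ for the support function, and
$$\mathsf A^e:=\operatorname{argmax}_{v\in\mathsf A}\langle v,e\rangle$$
for the face exposed by $e$. "Null" and "almost every" refer to Lebesgue measure. Variables of dimension zero are to be omitted, and an empty matrix counts as positive definite.

## II. Preliminary

The symbol $\partial$ denotes the regular subdifferential. For $0<\mu\le(2\eta)^{-1}$, the Moreau envelope of $f$ is
$${}^\mu f(z):=\min_{z'}\Big\{f(z')+\tfrac1{2\mu}\|z'-z\|^2\Big\},$$
and we put ${}^0f:=f$.

**Fact II.1 (Weakly convex functions; see [2], [3], [21]).** The following hold for $f$, and likewise for $g$.

- (a) The set $\partial f(z)$ is nonempty, compact, convex and bounded by $L$, and $\partial f$ has a closed graph. The directional derivative is $f'(z;e)=\sigma_{\partial f(z)}(e)$.
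- (b) For $v\in\partial f(z)$, we have $f(z')\ge f(z)+\langle v,z'-z\rangle-\frac\eta2\|z'-z\|^2$.
- (c) The envelope ${}^\mu f$ has a $\mu^{-1}$-Lipschitz gradient, and $v=\nabla{}^\mu f(z)$ satisfies $v\in\partial f(z-\mu v)$.
- (d) For $0\le\mu'\le\mu$, we have $0\le{}^{\mu'}f-{}^\mu f\le L^2(\mu-\mu')$.

When $z$ is understood, we write $\mathsf A:=\partial f(z)$ and $\mathsf B:=\partial g(z)$. Since $\varphi$ is Lipschitz and $\varphi'(z;\cdot)=\sigma_{\mathsf A}-\sigma_{\mathsf B}$,

$$
\partial\varphi(z)=\{y\mid y+\mathsf B\subset\mathsf A\}.\tag{2}
$$

**Definition II.2 (Critical pair).** We call $(x,y)$ a *critical pair*, and $x$ a *DC critical point* with *multiplier* $y$, if
$$
\nabla h(x)+\mathrm D\mathfrak S(x)^Ty=0,\qquad y\in\partial f(\mathfrak S(x))-\partial g(\mathfrak S(x)).
$$

By the chain rule [21, Thm. 10.6], this is the notion of DC criticality used in [1].

**Fact II.3 (Definable sets; see [22]).** Sets described by first-order formulas in definable sets are definable. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$. For each finite $r$, there is a finite decomposition into $C^r$ cells that is compatible with given definable sets and makes given definable functions $C^r$ on each cell. If all nonempty fibers of a definable map have dimension $j$, the dimension of its domain is $j$ plus that of its image. Finally, $\dim(\operatorname{cl}X\setminus X)<\dim X$ for nonempty definable $X$.

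**Lemma II.4 (Strata).** The space $\mathbb R^n$ is a finite disjoint union of definable sets $M$, called strata, such that:

- (a) after a permutation of coordinates, $M=\{(p,\chi(p))\mid p\in O\}$, with $O\subset\mathbb R^{n-m}$ open and $\chi$ of class $C^2$;
- (b) $f|_M$ and $g|_M$ are $C^2$;
- (c) $\partial f$ and $\partial g$ are Hausdorff continuous relative to $M$.

All proofs are in the appendices. We fix one such partition. The *active set* of $x$ is $\mathfrak S^{-1}(M)$, where $M$ is the stratum containing $\mathfrak S(x)$.

For $z=(p,p')\in O\times\mathbb R^m$ and $u\in\mathbb R^m$, put
$$
\pi(z):=(p,\chi(p)),\qquad \tau(z):=p'-\chi(p),\qquad Eu:=(0,u).
$$
Thus $z=\pi(z)+E\tau(z)$. Let $T$ and $N$ be the tangent and normal spaces at $z\in M$, so that $\mathbb R^n=T\oplus\operatorname{ran}E$.

By (b), every element of $\mathsf A$ has the gradient of $f|_M$ as its tangential component, and likewise for $\mathsf B$. Hence $\mathsf A$ and $\mathsf B$ lie in translates of $N$. The set
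$$\Gamma_M:=\{(z,y)\mid z\in M,\ y\in\partial f(z)-\partial g(z)\}$$
is therefore contained in the $n$-dimensional $C^1$ manifold

$$
\Lambda_M:=\big\{\big(z,\ \nabla(\varphi\circ\pi)(z)+\mathrm D\tau(z)^T\lambda\big)\ \big|\ z\in M,\ \lambda\in\mathbb R^m\big\}.\tag{3}
$$

Coordinates on $\Lambda_M$ are $p$ and $\lambda=E^Ty$.

## III. Attractors of the Variable Smoothing Algorithm

### A. Exposed Critical Points and Faithful Decompositions

**Definition III.1 (Exposed critical point).** Put
$$
\partial_{\rm ex}(z):=\{y\mid y+\mathsf B^y\subset\mathsf A\}.
$$
A DC critical point $x$ is *exposed* if it has a multiplier in $\partial_{\rm ex}(\mathfrak S(x))$.

By (2), we have $\partial\varphi(z)\subset\partial_{\rm ex}(z)\subset\partial f(z)-\partial g(z)$. The middle set depends on the decomposition $(f,g)$.

**Definition III.2 (Faithful decomposition).** The pair $(f,g)$ is *faithful* if the definable set
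$$
\mathcal D:=\{(z,y)\mid y\in\partial_{\rm ex}(z)\setminus\partial\varphi(z)\}
$$
has dimension less than $n$. It is *exact* if $\mathcal D$ is empty.

A function is called *absolutely symmetric* if it is invariant under signed permutations of the coordinates.

**Proposition III.3 (Faithful decompositions).**

- (a) The pair is exact if $g$ is differentiable. The capped $\ell_1$ pair in Table I is also exact.
- (b) The pair is exact if $f$ is absolutely symmetric and $g(z)=\sum_i\beta_iz_{(i)}$ with $\beta_1\ge\dots\ge\beta_n\ge0$.
- (c) If $(f_0,g_0)$ is exact and both functions are absolutely symmetric, then $(f_0\circ\mathrm{sv},g_0\circ\mathrm{sv})$ is exact, where $\mathrm{sv}$ is the singular value map.
- (d) Every pair of the form $f(z',z'')=\hat f(z')$, $g(z',z'')=\hat g(z'')$ is faithful.

Part (d) covers all costs $h+\hat f\circ\mathfrak S_1-\hat g\circ\mathfrak S_2$. For them, the perturbation below shifts $\mathfrak S_1$ and $\mathfrak S_2$ independently.

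### B. The Algorithm and Its Convergence Analysis

Put $\varphi_\mu:={}^\mu f-{}^\mu g$ and $F^{\langle\mu\rangle}:=h+\varphi_\mu\circ\mathfrak S$. We keep the descent assumption of [1].

**Assumption III.4.** There are $\varpi_1,\varpi_2>0$ such that, with $\kappa_\mu:=\varpi_1+\varpi_2/\mu$,
$$
F^{\langle\mu\rangle}(x')\le F^{\langle\mu\rangle}(x)+\langle\nabla F^{\langle\mu\rangle}(x),x'-x\rangle+\tfrac{\kappa_\mu}2\|x'-x\|^2
$$
for all $x,x'$ and all $\mu\in(0,(2\eta)^{-1}]$.

This holds, for example, when $\nabla h$, $\mathfrak S$ and $\mathrm D\mathfrak S$ are Lipschitz.

> **Algorithm 1 (Variable smoothing [1], [2]).** Choose $x_1\in\mathbb R^d$, $\theta\in(0,1)$ and a nonincreasing sequence $(\mu_k)\subset(0,(2\eta)^{-1}]$ with
> $$\mu_k\to0,\qquad \textstyle\sum_k\mu_k=\infty,\qquad \mu_{k+1}/\mu_k\to1.$$
> With $F_k:=F^{\langle\mu_k\rangle}$ and $\gamma_k:=\theta/\kappa_{\mu_k}$, iterate
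> $$x_{k+1}=x_k-\gamma_k\nabla F_k(x_k).$$

The schedules $\mu_k\propto k^{-1/\alpha}$, $\alpha\ge1$, of [1] are admissible. The stepsize is that of [2, Example III.6(a)] with Armijo constant $1-\theta/2$, for which backtracking never reduces the step.

Appendix A constructs a definable set $\mathcal E\subset\mathbb R^{2n}$ of dimension less than $n$. It is independent of $h$ and $\mathfrak S$, and it contains $\mathcal D$ when the pair is faithful.

**Definition III.5 (Nondegeneracy).** Let $(x,y)$ be a critical pair with $\mathfrak S(x)\in M$. By (3), $(x,E^Ty)$ is a stationary point of
$$
\mathcal L(x,\lambda):=h(x)+\varphi(\pi(\mathfrak S(x)))+\langle\lambda,\tau(\mathfrak S(x))\rangle.
$$
The pair is *nondegenerate* if $\nabla^2\mathcal L$ is nonsingular there and $(\mathfrak S(x),y)\notin\mathcal E$. The problem is nondegenerate if all its critical pairs are.

**Proposition III.6 (Nondegeneracy is generic).** For almost every $(q,b)\in\mathbb R^d\times\mathbb R^n$, the problem with data $h-\langle q,\cdot\rangle$ and $\mathfrak S-b$ is nondegenerate. If $\mathrm D\mathfrak S$ is everywhere surjective, this also holds for $b=0$ and almost every $q$.

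**Theorem III.7 (Exact attractors).** Let Problem I.1 be nondegenerate and satisfy Assumption III.4. Let $\mathcal X$ be the set of exposed critical points that locally minimize $F$ on their active sets. For fixed $\theta$ and $(\mu_k)$, the following hold.

- (a) Every bounded sequence generated by Algorithm 1 converges to a DC critical point, and $\nabla F_k(x_k)\to0$. If $F$ is coercive, every generated sequence is bounded.
- (b) The initial points that lead to a limit outside $\mathcal X$ form a null set.
- (c) Every point of $\mathcal X$ is the limit for a nonempty open set of initial points.
- (d) The local minimizers of $F$ are exactly the points $x\in\mathcal X$ whose multiplier lies in $\partial\varphi(\mathfrak S(x))$. At these points $F$ has quadratic growth. At every other point of $\mathcal X$ it has a negative directional derivative.

**Theorem III.8 (Faithfulness is necessary and sufficient).**

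- (a) Let $(f,g)$ be faithful. In the setting of Theorem III.7, for almost every $x_1$, the iterates are either unbounded or converge to a local minimizer of $F$ with quadratic growth.
- (b) Let $(f,g)$ be unfaithful. Then there are $\rho>0$ and a nonempty open set $V\subset\mathbb R^n$ with the following property. For almost every $x_0\in V$, Algorithm 1 applied to $\frac\rho2\|x-x_0\|^2+\varphi(x)$ converges, from a nonempty open set of initial points, to a point with a negative directional derivative.

**Remark III.9 (Why the exposed face appears).** At $z+\mu\xi$, the gradient of $\varphi_\mu$ is close to $P_{\mathsf A}\xi-P_{\mathsf B}\xi$. Outside $\mathsf A$, the projection $P_{\mathsf A}$ is constant along the outward ray, so it provides no restoring force in that direction. A stable equilibrium therefore has $\xi\in\mathsf A$, up to tangent directions. Then $y=\xi-P_{\mathsf B}\xi$ is normal to $\mathsf B$ at $w=P_{\mathsf B}\xi$, which means $w\in\mathsf B^y$.

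**Example III.10 (Unfaithful decompositions).** For $\ell_1-\ell_2$, we have $\partial\varphi(0)=\{0\}$. In contrast, $\partial_{\rm ex}(0)$ contains every $y\ne0$ with $\|y+y/\|y\|\|_\infty\le1$, and this set has interior points when $n\ge2$. For almost every $x_0$ near $(1/5,1/5)$, the origin thus attracts an open set of initial points for
$$\tfrac12\|x-x_0\|^2+\|x\|_1-\|x\|,$$
although this cost decreases linearly along the positive axes.

The limit need not even be Clarke critical. Take $f(z)=|z|$ and $g(z)=|z|+z$, so that $\partial_{\rm ex}(0)=[-1,0)$. For almost every $x_0\in(-1,0)$, the origin is an attractor for the quadratic $\frac12(x-x_0)^2-x$, whose only stationary point is $x_0+1$.

## IV. Application to Robust Phase Retrieval and Sparsity Constraints

### A. Robust phase retrieval

The trimmed model of [1] is

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad\varphi\big((\langle a_i,x\rangle^2-b_i)_{i=1}^n\big),\qquad\varphi(z)=\sum_{i>K}z_{(i)}.\tag{4}
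$$

The case $K=0$ is the $\ell_1$ model. Here the data themselves supply the genericity, and no linear term has to be added.

**Corollary IV.1.** Let $0\le K<n-d$. For almost every $(a_1,\dots,a_n,b)$ and almost every $x_1$, Algorithm 1 converges to a local minimizer of (4) with quadratic growth. Every local minimizer attracts a nonempty open set of initial points.

This applies almost surely whenever the data have a joint density. An example is given by Gaussian $a_i$, arbitrarily small independent Gaussian noise on the inliers, and independent outliers with a density.

### B. Cardinality and rank constraints

**Corollary IV.2.** Let $h$ be $C^2$ with a Lipschitz gradient, let $\rho>0$, and put $h_q:=h-\langle q,\cdot\rangle$. Apply Algorithm 1 to $h_q(x)+\rho\sum_{i>K}x_{(i)}$. For almost every $q$ and almost every $x_1$, bounded iterates converge to a strict local minimizer $x^\star$.

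If $\|\nabla h_q(x^\star)\|_\infty<\rho$, then $\|x^\star\|_0\le K$, and $x^\star$ is a strict local minimizer of $h_q$ under this constraint. The same holds for matrices, with singular values, the operator norm and the constraint $\operatorname{rank}x\le K$.

## V. Conclusion

For generic definable data, the attractors of variable smoothing are the exposed critical points that are locally minimal along their active sets. They coincide with the local minimizers for all such data precisely when the DC decomposition is faithful. The results are asymptotic. They do not cover stepsizes that depend on the iterates through backtracking, or nongeneric data such as exactly noiseless inliers.

## Appendix A. The Surrogate near a Stratum

**Proof of Lemma II.4.** A $C^2$ cell decomposition gives (a) and (b). On a cell, $\partial f$ and $\partial g$ are bounded and outer semicontinuous, so they are continuous outside a meager subset [21, Thm. 5.55]. The set of discontinuities is definable, and hence has smaller dimension than the cell. Decompose this set and its complement into cells, and repeat on the former. The process ends because the dimension drops. ∎

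**Lemma A.1.** Let $z_j\to z$ within a stratum, $\mu_j\to0$ and $\mu_j\xi_j\to0$. Put $v_j:=\nabla{}^{\mu_j}f(z_j+\mu_j\xi_j)$.

- (a) If $\xi_j\to\xi$, then $v_j\to P_{\mathsf A}\xi$.
- (b) If $\|\xi_j\|\to\infty$ and $\xi_j/\|\xi_j\|\to e$, then all cluster points of $(v_j)$ lie in $\mathsf A^e$.

The same statements hold for $g$ and $\mathsf B$.

*Proof.* By Fact II.1, $(v_j)$ is bounded and each cluster point $v$ lies in $\mathsf A$. Given $v'\in\mathsf A$, Lemma II.4(c) provides $v_j'\in\partial f(z_j)$ with $v_j'\to v'$. Fact II.1(b),(c) gives
$$
\langle v_j-v_j',\xi_j-v_j\rangle\ge-\eta\mu_j\|\xi_j-v_j\|^2.
$$
In case (a), the limit is $\langle v-v',\xi-v\rangle\ge0$, which characterizes the projection. In case (b), division by $\|\xi_j\|$ gives $\langle v-v',e\rangle\ge0$. ∎

For $z=(p,\chi(p))\in M$ and $u\in\mathbb R^m$, define
$$
\psi_\mu(p,u):=\frac{\varphi_\mu(z+\mu Eu)-\varphi(z)}{\mu},\qquad \Pi_z:=P_{\mathsf A}-P_{\mathsf B}.
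$$
The function $\psi_\mu(p,u)$ is definable in $(p,u,\mu)$. It is bounded in $\mu$ by Lipschitz continuity and Fact II.1(d). Hence it has a finite limit $\psi_0(p,u)$ as $\mu\searrow0$.

Call $(p,u)$ *good* if, on some neighborhood of it, $\psi_\mu$ is $C^2$ for all small $\mu\ge0$ and $\psi_\mu\to\psi_0$ in $C^2$. At good points Lemma A.1(a) gives

$$
\nabla_u\psi_0(p,u)=E^T\Pi_z(Eu).\tag{5}
$$

**Lemma A.2.** The points that are not good form a definable set of dimension less than $n$.

*Proof.* The good points form an open definable set, so it suffices to prove density. Consider the partial derivatives of $\psi$ in $(p,u)$ of orders $0$, $1$ and $2$. Inside any open box, cell decomposition gives a closed box $V$ with nonempty interior and $\epsilon>0$ such that, on $V\times(0,\epsilon)$, these derivatives exist, are continuous, and are monotone in $\mu$.

After shrinking $V$, the limit of each derivative is either finite and continuous or identically $\pm\infty$. Dini's theorem makes each convergence uniform. Suppose some limit is infinite, and take such a derivative of least order. It is a partial derivative of a function with a finite limit, which contradicts the mean value theorem. Thus the convergence is in $C^2(V)$. ∎

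Let $\mathcal E$ be the union, over all strata $M$, of the following sets. In (E2)–(E4), $z=(p,\chi(p))$ ranges over $M$.

- **(E1)** The set $\operatorname{cl}\Gamma_M\setminus\Gamma_M$.
- **(E2)** The pairs $(z,y)$ with $y\in\mathsf A^{Ee}-\mathsf B^{Ee}$ for some $e\ne0$.
- **(E3)** The pairs $(z,v-P_{\mathsf B}v)$, where $v$ is a boundary point of $\mathsf A$ in the affine space $\mathsf A+N$.
- **(E4)** The pairs $(z,\Pi_z(Eu))$, where $(p,u)$ is not good or $\nabla_u^2\psi_0(p,u)$ is singular.

If $(f,g)$ is faithful, we also include $\mathcal D$.

**Lemma A.3.** $\dim\mathcal E<n$.

*Proof.* For (E1), use Fact II.3 and $\dim\Gamma_M\le n$. For (E2) and (E3), it suffices to show that the fiber over each $z$ has dimension less than $m$. This is clear for (E3).

For (E2), consider the definable convex functions $\alpha:=\sigma_{\mathsf A}\circ E$ and $\beta:=\sigma_{\mathsf B}\circ E$ on $\mathbb R^m$. We have $\partial\alpha(e)=E^T\mathsf A^{Ee}$, and similarly for $\beta$. Applying (3) to this pair shows that
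$$\{(e,\lambda)\mid e\ne0,\ \lambda\in\partial\alpha(e)-\partial\beta(e)\}$$
has dimension at most $m$. This set is invariant under positive scaling of $e$, so its projection to $\lambda$ has dimension less than $m$. Finally, $E^T$ is injective on translates of $N$.

For (E4), the points that are not good are handled by Lemma A.2. By (5), the remaining pairs are, in the coordinates of $\Lambda_M$, the critical values of the $C^1$ map $(p,u)\mapsto(p,\nabla_u\psi_0)$. Sard's theorem applies. ∎

**Lemma A.4 (Stability test).** Let $(z,y)\in\Gamma_M\setminus\mathcal E$. Then
$$U:=\{u\mid\Pi_z(Eu)=y\}$$
is finite. Moreover, $R(u):=\nabla_u^2\psi_0(p,u)$ is positive definite for some $u\in U$ if and only if $y\in\partial_{\rm ex}(z)$.

*Proof.* By (E4) and (5), $U$ is discrete. It is definable, and hence finite.

Both projections are invariant under translations by $T$, and differences of their values lie in $N$. So if $u\in U$, $\xi-Eu\in T$ and $e-E\dot u\in T$, then (5) gives

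$$
\langle R(u)\dot u,\dot u\rangle=\lim_{r\searrow0}r^{-1}\langle\Pi_z(\xi+re)-\Pi_z(\xi),e\rangle.\tag{6}
$$

Each $e$ determines $\dot u$, and $\dot u=0$ exactly when $e\in T$.

Suppose $R(u)\succ0$. Put $\xi=Eu$, $v=P_{\mathsf A}\xi$ and $w=P_{\mathsf B}\xi$, so that $y=v-w$. For $e=\xi-v$, we have $P_{\mathsf A}(\xi+re)=v$. Since $P_{\mathsf B}$ is monotone, (6) is nonpositive, and so $e\in T$. Hence $w=P_{\mathsf B}v=P_{\mathsf B}(w+y)$, that is, $w\in\mathsf B^y$.

Given $w'\in\mathsf B^y$, use (6) with $\xi=v$ and $e=w'-w\in N$. Here $P_{\mathsf B}(v+re)=w+re$ for $r\in[0,1]$. Since $P_{\mathsf A}$ is nonexpansive, (6) is again nonpositive, so $e\in T\cap N=\{0\}$. Thus $y+\mathsf B^y=\{v\}\subset\mathsf A$.

Conversely, let $y\in\partial_{\rm ex}(z)$. Take $w\in\mathsf B^y$ and put $v:=y+w\in\mathsf A$. Then $P_{\mathsf B}v=w$ and $\Pi_z(v)=y$, so the $u$ with $v-Eu\in T$ lies in $U$. By (E3), $v$ is interior to $\mathsf A$ in $\mathsf A+N$. Hence $P_{\mathsf A}(v+re)=v+re$ for $e\in N$ and small $r$. Since $P_{\mathsf B}$ is nonexpansive, (6) gives $R(u)\succeq0$. By (E4), $R(u)\succ0$. ∎

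## Appendix B. Proof of Theorem III.7

**Step 1: local coordinates.** DC critical points are isolated. To see this, let $(x_j,y_j)$ be critical pairs with $x_j\to x^\star$ and $x_j\ne x^\star$. Along a subsequence, the $\mathfrak S(x_j)$ lie in one stratum $M$ and $y_j\to y$. The pair $(x^\star,y)$ is critical, so (E1) forces $\mathfrak S(x^\star)\in M$. Stationary points of $\mathcal L$ then accumulate at one with nonsingular Hessian, which is impossible.

Fix a critical pair $(x^\star,y^\star)$. Write $z^\star=\mathfrak S(x^\star)=(p^\star,\chi(p^\star))\in M$ and $\lambda^\star=E^Ty^\star$, and let $U$ be the set of Lemma A.4. Since $\nabla^2\mathcal L$ is nonsingular, $J:=\mathrm D(\tau\circ\mathfrak S)(x^\star)$ has full row rank. In particular the multiplier is unique.

Replace $\tau$ by $(JJ^T)^{-1/2}\tau$ and $E$ by $E(JJ^T)^{1/2}$. This linear change of $u$ and $\lambda$ preserves the signature of $R(u)$ and makes the rows of $J$ orthonormal. Put $t:=\tau(\mathfrak S(x))$, and let $s$ be orthonormal coordinates of the projection of $x-x^\star$ onto $\ker J$. Then $\Xi(x):=(s,t)$ is a local $C^2$ chart, and $\mathrm D\Xi(x^\star)$ is orthogonal.

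In this chart, write $H(s,t)$ for $h+\varphi\circ\pi\circ\mathfrak S$ and $p(s,t)$ for the first block of $\mathfrak S$. Then

$$
F^{\langle\mu\rangle}\circ\Xi^{-1}(s,t)=H(s,t)+\mu\,\psi_\mu\big(p(s,t),t/\mu\big).\tag{7}
$$

Since $\mathcal L=H+\langle\lambda,t\rangle$, we have $\nabla H(0,0)=(0,-\lambda^\star)$, and $W:=\nabla_s^2H(0,0)$ is nonsingular. On the active set, $F$ equals $H(s,0)$. Lemma A.4 therefore gives

$$
x^\star\in\mathcal X\iff W\succ0\ \text{ and }\ R(u)\succ0\text{ for some }u\in U.\tag{8}
$$

**Step 2: proof of (d).** The function
$$\Delta(e):=\sigma_{\mathsf A}(e)-\sigma_{\mathsf B}(e)-\langle y^\star,e\rangle$$
is invariant under translations by $T$. Moreover, $F'(x^\star;\cdot)=\Delta\circ\mathrm D\mathfrak S(x^\star)$ and $\operatorname{ran}\mathrm D\mathfrak S(x^\star)+T=\mathbb R^n$. So $F$ has a negative directional derivative unless $y^\star\in\partial\varphi(z^\star)$. In particular, local minimizers satisfy this inclusion and belong to $\mathcal X$.

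Conversely, let $y^\star+\mathsf B\subset\mathsf A$ and $W\succ0$. Then $\Delta\ge0$. If $\Delta(Ee)=0$ for some $e\ne0$, then $y^\star+\mathsf B^{Ee}\subset\mathsf A^{Ee}$, which (E2) excludes. Hence $\Delta(Et)\ge2c\|t\|$ for some $c>0$.

Let $z'\to z^\star$ in $M$ and $t\to0$. Apply Fact II.1(b) to $f$ at $z'$, using Lemma II.4(c), and to $g$ at $z'+Et$, using the closed graph of $\partial g$. This gives
$$
\varphi(z'+Et)-\varphi(z')\ge\sigma_{\mathsf A}(Et)-\sigma_{\mathsf B}(Et)-o(\|t\|).
$$
Also $H(s,t)=H(s,0)-\langle\lambda^\star,t\rangle+o(\|t\|)$ as $(s,t)\to0$. Hence $F\circ\Xi^{-1}(s,t)\ge H(s,0)+c\|t\|$ near zero. Together with $W\succ0$, this proves quadratic growth.

**Step 3: convergence of the iterates.** Put $d_k:=\nabla F_k(x_k)$. Assumption III.4 and Fact II.1(d) give

$$
F_{k+1}(x_{k+1})\le F_k(x_k)-\tfrac{\gamma_k}2\|d_k\|^2+L^2(\mu_k-\mu_{k+1}).\tag{9}
$$

Since $|F_k-F|\le L^2\mu_k$, the iterates are bounded when $F$ is coercive.

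Let $(x_k)$ be bounded. Then $\sum_k\gamma_k\|d_k\|^2<\infty$. Moreover,
$$\gamma_k/\mu_k\to\nu:=\theta/\varpi_2,$$
so $\sum_k\gamma_k=\infty$. Thus some subsequence satisfies $d_k\to0$ and $x_k\to x^\star$. By Fact II.1(a),(c), $x^\star$ is DC critical.

For small $r>0$, the shell $r\le\|x-x^\star\|\le2r$ contains no DC critical point. By compactness and the same fact, $\|\nabla F_k\|$ is bounded away from zero on the shell for large $k$. The steps starting in the shell therefore have finite total length. Since step lengths tend to zero, the shell is crossed only finitely often. As $r$ is arbitrarily small, $x_k\to x^\star$.

**Step 4: convergence at scale $\mu_k$.** Write $\Xi(x_k)=(s_k,\mu_ku_k)$ and
$$
V_k:=\frac{F_k(x_k)-H(s_k,0)}{\mu_k}.
$$
Consider any subsequence along which $d_k\to0$. Uniqueness of the multiplier gives $\nabla\varphi_{\mu_k}(\mathfrak S(x_k))\to y^\star$ along it. By Lemma A.1 and (E2), the corresponding $u_k$ are bounded and cluster only in $U$. By (7), the corresponding $V_k$ are bounded and cluster only in the finite set
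$$\mathcal V:=\{\psi_0(p^\star,u)-\langle\lambda^\star,u\rangle\mid u\in U\}.$$

For the whole sequence, $s_{k+1}-s_k=O(\mu_k)$ and $\nabla_sH(0,0)=0$. Hence $H(s_{k+1},0)-H(s_k,0)=o(\mu_k)$. Also $\mu_k-\mu_{k+1}=o(\mu_k)$. So (9) gives

$$
\frac{\mu_{k+1}}{\mu_k}V_{k+1}+\frac\nu2\|d_k\|^2\le V_k+o(1).\tag{10}
$$

Suppose $\liminf V_k<\limsup V_k$, and choose $\ell\notin\mathcal V$ strictly between them. Infinitely many indices satisfy $V_k<\ell\le V_{k+1}$. Along these, (10) forces $d_k\to0$ and $V_k\to\ell$, a contradiction.

Thus $V_k$ has a limit, which is finite by the subsequence of Step 3. Now (10) gives $d_k\to0$, proving (a). It follows that $(u_k)$ is bounded, clusters only in $U$, and satisfies $u_{k+1}-u_k\to0$. Since $U$ is finite,

$$
(s_k,u_k)\to(0,u^\star)\quad\text{for some }u^\star\in U.\tag{11}
$$

**Step 5: the rescaled iteration.** Fix $u^\star\in U$ and put $R:=R(u^\star)$. Let $G_\mu(s,u)$ be the gradient of (7) in $(s,t)$, evaluated at $t=\mu u$:
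$$
G_\mu=\nabla H+\mu\,(\mathrm Dp)^T\nabla_p\psi_\mu+(0,\nabla_u\psi_\mu).
$$
Since $(p^\star,u^\star)$ is good, $G_\mu$ converges in $C^1$ near $(0,u^\star)$ to
$$G_0(s,u)=\nabla H(s,0)+\big(0,\nabla_u\psi_0(p(s,0),u)\big).$$
For some matrix $C$,
$$
G_0(0,u^\star)=0,\qquad \mathrm DG_0(0,u^\star)=\begin{pmatrix}W&0\\ C&R\end{pmatrix}.
$$

At $x=\Xi^{-1}(s,\mu_ku)$, the next iterate is $x^+=x-\gamma_k\mathrm D\Xi(x)^TG_{\mu_k}$. Hence $\Xi(x^+)=\Xi(x)-\gamma_k\widetilde G_k$, where
$$
\widetilde G_k:=\Big(\int_0^1\mathrm D\Xi\big(x+r(x^+-x)\big)\,dr\Big)\mathrm D\Xi(x)^TG_{\mu_k}.
$$
The maps $\widetilde G_k$ converge in $C^1$ as functions of $(s,u)$. Because $\mathrm D\Xi(x^\star)$ is orthogonal, their limit has the same value and derivative at $(0,u^\star)$ as $G_0$. The iteration becomes

$$
s^+=s-\gamma_k\widetilde G_k^{\,s},\qquad u^+=\frac{\mu_k}{\mu_{k+1}}\Big(u-\frac{\gamma_k}{\mu_k}\widetilde G_k^{\,u}\Big).\tag{12}
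$$

Consequently, for each $\varepsilon>0$ there are a closed ball $\mathcal B$ around $(0,u^\star)$ and an index $k_0$ with the following property. If $k\ge k_0$ and two points of $\mathcal B$ differ by $\delta=(\delta_s,\delta_u)$, then their images differ by

$$
\delta_s^+=\delta_s-\nu\mu_k(W\delta_s+r_1),\qquad \delta_u^+=(I-\nu R)\delta_u-\nu C\delta_s+r_2,\tag{13}
$$

where $\|r_1\|,\|r_2\|\le\varepsilon\|\delta\|$.

Next, Assumption III.4 implies
$$\langle\nabla F^{\langle\mu\rangle}(x)-\nabla F^{\langle\mu\rangle}(x'),x-x'\rangle\le\kappa_\mu\|x-x'\|^2.$$
This has two consequences.

First, $\mathrm{Id}-\gamma_k\nabla F_k$ is continuous and $(1-\theta)$-strongly monotone. It is therefore a homeomorphism of $\mathbb R^d$ with a Lipschitz inverse. Under finitely many iterations, preimages of null sets are null, and preimages of nonempty open sets are nonempty and open.

Second, take $x=\Xi^{-1}(0,\mu u)$ and $x'=\Xi^{-1}(0,\mu u^\star)$, divide by $\mu$, and let $\mu\searrow0$. This gives
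$$\langle\nabla_u\psi_0(p^\star,u)-\nabla_u\psi_0(p^\star,u^\star),u-u^\star\rangle\le\varpi_2\|u-u^\star\|^2.$$
Hence $\nu R\preceq\theta I$.

**Step 6: proof of (b).** Suppose that $W$ or $R$ has a negative eigenvalue. Using the matrix sign and the matrix absolute value, define
$$
Q_k(\delta):=-\langle\operatorname{sgn}(W)\delta_s,\delta_s\rangle-c_1\mu_k\langle\operatorname{sgn}(R)\delta_u,\delta_u\rangle
$$
with $c_1\in(0,1)$. The weight $\mu_k$ balances the two time scales. By (13),
$$
\begin{aligned}
\frac{Q_{k+1}(\delta^+)-Q_k(\delta)}{\mu_k}
={}&2\nu\langle|W|\delta_s,\delta_s\rangle+c_1\nu\langle|R|(2I-\nu R)\delta_u,\delta_u\rangle\\
&+c_1\,O(\|\delta_s\|\|\delta\|)+\big(O(\varepsilon)+o(1)\big)\|\delta\|^2,
\end{aligned}
$$
where the implied constants depend only on $\nu,W,R,C$.

Both $|W|$ and $|R|(2I-\nu R)$ are positive definite. Choose $c_1$ small, then $\varepsilon$ small, and then $k_0$ large. Young's inequality gives $c_2>0$ such that, for $k\ge k_0$,

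$$
Q_{k+1}(\delta^+)\ge Q_k(\delta)+c_2\mu_k\|\delta\|^2\ge(1+c_2\mu_k)Q_k(\delta).\tag{14}
$$

For $l\ge k_0$, let $\Omega_l$ be the closed set of points whose orbit under (12), started at time $l$, stays in $\mathcal B$. The negative eigenvalue provides a vector $e$ with $Q_l(e)>0$. If two points of $\Omega_l$ differed by a nonzero multiple of $e$, then (14) and $\sum_k\mu_k=\infty$ would make the difference of their orbits unbounded. So $\Omega_l$ meets each line parallel to $e$ at most once, and it is null by Fubini's theorem. By Step 5, the initial points whose rescaled $l$-th iterate lies in $\Omega_l$ also form a null set.

If $x_k\to x^\star\notin\mathcal X$, then (8) and (11) place $x_1$ in one of these null sets. There are only countably many triples $(x^\star,u^\star,l)$. This proves (b).

**Step 7: proof of (c).** Let $x^\star\in\mathcal X$, and choose $u^\star$ with $R\succ0$ by (8). There is $c>0$ such that $\|I-\nu R\|\le1-c$ and, for large $k$, $\|I-\nu\mu_kW\|\le1-c\mu_k$.

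The map (12) sends $(0,u^\star)$ to $(o(\mu_k),u^\star+o(1))$. With $\delta=(s,u-u^\star)$, (13) gives
$$
\begin{aligned}
\|s^+\|&\le(1-c\mu_k)\|s\|+\nu\mu_k\varepsilon\|\delta\|+o(\mu_k),\\
\|u^+-u^\star\|&\le(1-c)\|u-u^\star\|+\nu\|C\|\|s\|+\varepsilon\|\delta\|+o(1).
\end{aligned}
$$
Choose $c_3>\nu\|C\|/c$. Then choose $\varepsilon$ so that
$$\nu\varepsilon(1+c_3)<c,\qquad \nu\|C\|+\varepsilon(1+c_3)<cc_3.$$
For small $r>0$ and all large $k$, the box $\{\|s\|\le r,\ \|u-u^\star\|\le c_3r\}$ is then mapped into itself.

Orbits in this box stay in a compact neighborhood of $x^\star$ that contains no other DC critical point. By (a), they converge to $x^\star$. Pulling the interior of the box back to time $1$ proves (c). ∎

## Appendix C. Proofs of Proposition III.6 and Theorem III.8

Let $h_\omega$ and $\mathfrak S_\omega$ be jointly $C^2$ in $x$ and a parameter $\omega\in\mathbb R^l$. Put
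$$
\Theta(x,z,y,\omega):=\big(\nabla h_\omega(x)+\mathrm D\mathfrak S_\omega(x)^Ty,\ \mathfrak S_\omega(x)-z\big).
$$
At a critical pair, consider the derivative of $\Theta$ along $\mathbb R^d\times\Lambda_M$. By (3), a kernel vector satisfies $\dot z=\mathrm D\mathfrak S_\omega(x)\dot x\in T$ and annihilates the derivative of $\nabla_x\mathcal L$. These are exactly the equations $\nabla^2\mathcal L\,(\dot x,\dot\lambda)=0$. Thus this derivative is injective if and only if $\nabla^2\mathcal L$ is nonsingular.

**Lemma C.1.** For almost every $\omega$, every critical pair at which $\mathrm D_{(x,\omega)}\Theta$ is surjective is nondegenerate.

*Proof.* Work in the open set where this derivative is surjective. For a $C^1$ manifold $\Lambda\subset\mathbb R^{2n}$, the zeros of $\Theta$ with $(z,y)\in\Lambda$ form a $C^1$ manifold of dimension $l+\dim\Lambda-n$.

If $\Lambda$ is a cell of $\mathcal E$, the projection of this manifold to $\omega$ is null by Lemma A.3. If $\Lambda=\Lambda_M$, the projection is a $C^1$ map between manifolds of equal dimension, so almost every $\omega$ is a regular value. At such $\omega$, the derivative of $\Theta$ along $\mathbb R^d\times\Lambda_M$ is injective. ∎

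**Proof of Proposition III.6.** For $\omega=(q,b)$, we have $\mathrm D_\omega\Theta=-I$. For $\omega=q$ and surjective $\mathrm D\mathfrak S$, variations of $x$ cover the second block of $\Theta$ and variations of $q$ cover the first. In both cases Lemma C.1 applies to every critical pair. ∎

**Proof of Theorem III.8.** In (a), we have $\mathcal D\subset\mathcal E$. So the multiplier of every exposed critical point lies in $\partial\varphi$, and Theorem III.7(a),(b),(d) gives the claim.

In (b), $\mathcal D$ has dimension $n$. It therefore contains a nonempty open subset $\mathcal O$ of some $\Lambda_M$, which we take to have compact closure in $\Lambda_M$. For $(z,y)\in\mathcal O$ and $x_0:=z+y/\rho$, the pair $(z,y)$ is critical for the stated problem.

Choose $\rho$ so large that $\nabla_x^2\mathcal L\succ0$ at all these pairs. Then $z$ locally minimizes $F$ on $M$, and $\nabla^2\mathcal L$ is nonsingular. By the kernel computation above, $(z,y)\mapsto z+y/\rho$ is a local diffeomorphism on $\mathcal O$. Let $V$ be its image.

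For almost every $x_0\in V$, the problem is nondegenerate by Proposition III.6. It satisfies Assumption III.4, and $z\in\mathcal X$ while $y\notin\partial\varphi(z)$. Theorem III.7(c),(d) finishes the proof. ∎

## Appendix D. Proofs of Proposition III.3 and the Corollaries

**Proof of Proposition III.3.**

(a) If $\mathsf B$ is a singleton, then $\mathsf B^y=\mathsf B$. For the capped pair, $\mathsf A$, $\mathsf B$ and $\mathsf B^y$ are products of intervals, and $\mathsf B$ is a singleton unless some $|z_i|=\beta$. Say $z_i=\beta$. Then $\mathsf A_i=\{1\}$ and $\mathsf B_i=[0,1]$. The inclusion $y_i+\mathsf B_i^{y_i}\subset\{1\}$ fails whether $y_i$ is positive, negative or zero. So $\partial_{\rm ex}(z)$ is empty.

(b) By symmetry, assume $z_1\ge\dots\ge z_n\ge0$. Given $e$, form $e^\downarrow$ by taking absolute values where $z_i=0$ and then sorting decreasingly within each block of equal $z_i$. This operation is a signed permutation that fixes $z$. Hence
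$$\sigma_{\mathsf A}(e)=\sigma_{\mathsf A}(e^\downarrow),\qquad \sigma_{\mathsf B}(e)=g'(z;e)=\langle\beta,e^\downarrow\rangle.$$
Let $y\in\partial_{\rm ex}(z)$. By symmetry again, assume $y=y^\downarrow$. Then $\beta\in\mathsf B^y$, so $y+\beta\in\mathsf A$. The rearrangement inequality gives, for every $e$,
$$
\langle y,e\rangle+\sigma_{\mathsf B}(e)\le\langle y+\beta,e^\downarrow\rangle\le\sigma_{\mathsf A}(e).
$$
Therefore $y+\mathsf B\subset\mathsf A$.

(c) Each singular value decomposition $Z=U\operatorname{Diag}(\mathrm{sv}\,Z)V^T$ defines a linear isometry $\iota(y):=U\operatorname{Diag}(y)V^T$. For absolutely symmetric $\phi$, the regular subdifferential $\partial(\phi\circ\mathrm{sv})(Z)$ is the union of $\iota(\partial\phi(\mathrm{sv}\,Z))$ over all such $\iota$ [23, Thm. 7.1]. Let $\mathsf A_0,\mathsf B_0$ be the subdifferentials of $f_0,g_0$ at $\mathrm{sv}\,Z$. Restricting $f$ and $g$ to the range of $\iota$ gives $\iota^*\mathsf A\subset\mathsf A_0$ and $\iota^*\mathsf B\subset\mathsf B_0$.

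Let $Y\in\partial_{\rm ex}(Z)$ and $W\in\mathsf B^Y$. Since $Y+W\in\mathsf A$, we can choose $\iota$ whose range contains $Y+W$. We have $W=P_{\mathsf B}(Y+W)$, and $\iota\iota^*W\in\mathsf B$ is at least as close to $Y+W$. Hence $W=\iota\iota^*W$, and so $Y=\iota(y)$ for some $y$.

Now $\iota(\mathsf B_0^y)\subset\mathsf B^Y$. Applying $\iota^*$ to $Y+\mathsf B^Y\subset\mathsf A$ gives $y+\mathsf B_0^y\subset\mathsf A_0$. Exactness of $(f_0,g_0)$ and the cited formula yield $Y\in\partial\varphi(Z)$.

(d) If $(y',y'')\in\partial_{\rm ex}(z)$, then $y'\in\partial\hat f(z')$, and $-y''$ maximizes $\langle y'',\cdot\rangle$ on $\partial\hat g(z'')$. The latter means $y''=-P_{\partial\hat g(z'')}0$, so $z''$ determines $y''$. Membership in $\mathcal D$ also requires $\partial\hat g(z'')$ to have more than one element, which confines $z''$ to a set of less than full dimension. By (3), the graph of $\partial\hat f$ has dimension at most that of the variable $z'$. Hence $\dim\mathcal D<n$. ∎

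**Proof of Corollary IV.1.** Assumption III.4 holds by [1, Prop. IV.2]; see also [2, Prop. III.3]. For almost all data, any $d$ of the $a_i$ are linearly independent, so $F$ is coercive. By Proposition III.3(b), it remains to prove nondegeneracy.

Use Lemma C.1 with $\omega=(a_1,\dots,a_n,b)$. The first block of $\Theta$ is $2\sum_iy_i\langle a_i,x\rangle a_i$. Its derivative in $a_i$ is $2y_i(\langle a_i,x\rangle I+a_ix^T)$, which is invertible when $y_i\langle a_i,x\rangle\ne0$. Variations of $b$ cover the second block. So we need only consider critical pairs with $y_i\langle a_i,x\rangle=0$ for all $i$.

Write $y=v-w$ with $v\in\mathsf A$ and $w\in\mathsf B$. If $z_i\ne0$ and $y_i=0$, then $|w_i|=1$. Since $\|w\|_1\le K$, at most $K$ indices are of this kind. Hence at least $d+1$ indices satisfy
$$\langle a_i,x\rangle\in\{0,\pm\sqrt{|b_i|}\}.$$
For almost all data, such a system of $d+1$ linear equations is inconsistent unless its right-hand side vanishes. Thus $x=0$.

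For almost every $b$, the point $\mathfrak S(0)=-b$ lies in an open stratum and outside the projection of $\mathcal E$. Moreover, $y=\nabla\varphi(-b)$ has $n-K>d$ nonzero entries. Therefore $\nabla^2\mathcal L=2\sum_iy_ia_ia_i^T$ is nonsingular for almost all $a_1,\dots,a_n$. ∎

**Proof of Corollary IV.2.** Convergence follows from Propositions III.3 and III.6 and Theorem III.8(a). Suppose $x^\star$ has more than $K$ nonzero entries. Shrinking a nonzero entry of least absolute value decreases the penalty at rate $\rho$ and increases $h_q$ at a smaller rate, contrary to local minimality. So $x^\star$ is feasible. The penalty vanishes on the feasible set, which gives the constrained minimality. For matrices, shrink a smallest nonzero singular value. ∎
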